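\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand\R{{\mathbb R}}
\newcommand\E{{\mathbb E}}
\newcommand\PP{{\mathbb P}}
\newcommand\W{{\mathrm W}}
\newcommand\HH{{\mathrm H}}
\newcommand\cH{{\mathcal H}}
\newcommand\cE{{\mathcal E}}
\newcommand\one{{\mathbf 1}}

\begin{document}

\begin{center}
\textbf{\LARGE On optimal matching of\\[2mm] correlated Gaussian samples}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip 6mm

\begin{abstract}
Let $X_1,\ldots,X_n$ be jointly Gaussian vectors in $\R^d$, each with the standard Gaussian law $\mu$, such that $\mathrm{Cov}(X_i,X_k)=\rho_{ik}\,\mathrm{Id}$, and let $\mu_n$ be their empirical measure. We determine the order of the expected Kantorovich cost $\E(\W_2^2(\mu_n,\mu))$ for every correlation matrix $(\rho_{ik})$, with constants depending only on $d$. No stationarity, mixing or non-degeneracy is assumed. The formula extends to occupation measures of Gaussian processes and fields, or equivalently to random projections of an arbitrary probability measure on a sphere, for which it is a two-sided form of the Sudakov--Diaconis--Freedman theorem. A second result determines, for every such measure and within a numerical factor, the dimension up to which its projections are close to Gaussian.
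\end{abstract}

\section{Introduction and main results}\label{sec.1}

For $p\ge1$, the Kantorovich distance between probability measures $\nu,\nu'$ on $\R^d$ is
$$
\W_p(\nu,\nu')=\inf\big(\E|X-X'|^p\big)^{1/p},
$$
where $X$ has law $\nu$, $X'$ has law $\nu'$, and $|\cdot|$ is the Euclidean norm. In all that follows $\mu$ is the standard Gaussian measure on $\R^d$. Given $X_1,\ldots,X_n$ with law $\mu$, the optimal matching problem asks how far $\mu_n=\frac1n\sum_{i=1}^n\delta_{X_i}$ is from $\mu$. Unless stated otherwise, $A\lesssim B$ stands for $A\le CB$ with $C$ depending only on $d$, and $A\approx B$ stands for $A\lesssim B\lesssim A$.

For independent variables and $n\ge3$, the quadratic cost is known to be
\begin{equation}\label{eq.iid}
\E\big(\W_2^2(\mu_n,\mu)\big)\approx
\begin{cases}
\frac{\log\log n}{n}&\text{if } d=1,\\[1mm]
\frac{(\log n)^2}{n}&\text{if } d=2,\\[1mm]
n^{-2/d}&\text{if } d\ge3.
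\end{cases}
\end{equation}
The first line is due to Bobkov and Ledoux \cite{BL19}, and the second to Ledoux \cite{L17} and Talagrand \cite{T18}. The third was completed by Ledoux and Zhu \cite{LZ21}, who treated all $p<d$ by the method of Ambrosio, Stra and Trevisan \cite{AST19}. Caglioti, Goldman, Pieroni and Trevisan \cite{CGPT24} have since found the order for all $p$ and $d$.

The law of a Gaussian sample is determined by its correlations. The expected cost is therefore a function of the correlation matrix, and \eqref{eq.iid} gives its order at the identity. The aim of this work is to give its order at every correlation matrix. We consider centered Gaussian families in $\R^d$ such that
\begin{equation}\label{eq.model}
\mathrm{Cov}(X_i,X_k)=\rho_{ik}\,\mathrm{Id},\qquad \rho_{ii}=1,
\end{equation}
so that the $d$ coordinates are independent copies of one arbitrary Gaussian process with unit variance.

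It is convenient to write $\rho_{ik}=\theta_i\cdot\theta_k$ with unit vectors $\theta_i$, and to allow weights and infinite index sets. Let thus $\sigma$ be a probability measure on the unit sphere of a real separable Hilbert space. Let $(X_\theta)$ be a measurable centered Gaussian process in $\R^d$ with $\mathrm{Cov}(X_\theta,X_{\theta'})=(\theta\cdot\theta')\,\mathrm{Id}$, and set
$$
\mu_\sigma=\int\delta_{X_\theta}\,d\sigma(\theta).
$$
The choice $\sigma=\frac1n\sum_i\delta_{\theta_i}$ gives $\mu_n$, and a measure carried by a curve gives the occupation measure of a process. If the Hilbert space is $\R^N$, then $X_\theta=\Gamma\theta$ for a $d\times N$ standard Gaussian matrix $\Gamma$, and $\mu_\sigma$ is a random projection of $\sigma$.

Two lines of research meet in this model. The first concerns empirical measures of dependent data. Rates have been obtained under mixing, Markov or ergodicity assumptions \cite{FG15,W22,SWWZ25,PP26}. They are known to be sharp in particular models, such as diffusions on compact manifolds \cite{WZ23} and fractional Brownian motion on the torus \cite{HMT23}. The second starts from the theorem of Sudakov \cite{S78} and Diaconis and Freedman \cite{DF84}, by which $\mu_\sigma$ is close to $\mu$ when two independent points drawn from $\sigma$ are nearly orthogonal. Quantitative versions are given by Meckes \cite{Me12}, by Reeves \cite{R17} for the distance $\W_2$, and in the monograph \cite{BCG23}. To our knowledge, neither line has produced matching upper and lower bounds on the Kantorovich cost for a general $\sigma$.

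Write $\rho=\theta\cdot\theta'$ and
$$
m_j=\iint\rho^j\,d\sigma(\theta)\,d\sigma(\theta'),\qquad
w_\theta(r)=\sigma\big(\{\theta';\,|\theta'-\theta|\le r\}\big).
$$
For a finite sample, $m_j=n^{-2}\sum_{i,k}\rho_{ik}^j$, and $w_{\theta_i}(r)$ is the proportion of indices $k$ with $\rho_{ik}\ge1-\frac{r^2}{2}$. For $0<r\le1$ and $w>0$, set
$$
\Psi_d(r,w)=\min\bigg\{1,\ \frac{w}{r^{2d}},\ \frac{w}{r^d}\Big[\log\Big(2+\frac{r^d}{w}\Big)\Big]^{d/2}\bigg\},\qquad \Psi_d(r,0)=0.
$$

\begin{theorem}\label{thm.main}
For every $d\ge1$ and every probability measure $\sigma$ on the unit sphere,
$$
\E\big(\W_2^2(\mu_\sigma,\mu)\big)\,\approx\, m_1+m_2+\int\!\!\int_0^1\Psi_d\big(r,w_\theta(r)\big)\,r\,dr\,d\sigma(\theta).
$$
\end{theorem}

Correlations that stay away from $1$ thus act only through their first two moments, and the others act only through the masses of balls. One immediate consequence is a comparison principle of Slepian type: if $|\rho_{ik}|\le\rho'_{ik}$ for all $i,k$, the cost for $(\rho_{ik})$ is at most a constant times the cost for $(\rho'_{ik})$.

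The integral is easy to evaluate when balls have polynomial mass. For $\kappa\ge0$ and real $n\ge1$, let $\tau_{d,\kappa}(n)=\int_0^1\Psi_d(r,r^\kappa/n)\,r\,dr$. Then, for $n\ge3$ and with constants depending on $d$ and $\kappa$,
\begin{equation}\label{eq.tau}
\tau_{d,\kappa}(n)\approx
\begin{cases}
n^{-1}&\text{if } \kappa>2d-2,\\
n^{-1}\log\log n&\text{if } \kappa=2d-2,\\
n^{-1}(\log n)^{d-1-\kappa/2}&\text{if } d-2<\kappa<2d-2,\\
n^{-1}(\log n)^{1+d/2}&\text{if } \kappa=d-2,\\
n^{-2/(d-\kappa)}&\text{if } \kappa<d-2.
\end{cases}
\end{equation}
In particular $\tau_{d,0}(n)$ is the rate in \eqref{eq.iid}.

\begin{corollary}\label{cor.samples}
For every Gaussian sample $X_1,\ldots,X_n$ satisfying \eqref{eq.model},
$$
\tau_{d,0}(n)+m_1+m_2\,\lesssim\,\E\big(\W_2^2(\mu_n,\mu)\big)\,\lesssim\,\tau_{d,0}(1/m_2)+m_1 .
$$
Assume moreover that $\rho_{ik}\le1-\varepsilon$ for $i\ne k$. Then, with constants depending on $d$ and $\varepsilon$, the lower bound is the exact order, and for $d\ge3$ and $1\le p\le2$,
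$$
\E\big(\W_p^p(\mu_n,\mu)\big)\approx\big(n^{-2/d}+m_1+m_2\big)^{p/2}.
$$
\end{corollary}

Up to constants, the independent sample is therefore extremal in two ways. It is the best sample of size $n$, so that negative correlations never improve the rate. It is also the worst case of the Sudakov--Diaconis--Freedman theorem. Indeed, if $\sigma$ is isotropic on the sphere of $\R^N$, that is $\int\theta\otimes\theta\,d\sigma=\frac1N\mathrm{Id}$, then $m_1\le m_2=\frac1N$. The cost is then at most of order $\tau_{d,0}(N)$, and this order is attained by an orthonormal basis.

The second part of the corollary covers every stationary sequence whose correlation $\rho(k)$ tends to $0$, however slowly. For example, if $\rho(k)\sim k^{-\beta}$ with $0<\beta<1$, the quadratic cost is of order $n^{-\min(\beta,2/d)}$. In continuous time the regularity of the paths enters as well.

\begin{corollary}\label{cor.fields}
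Let $(X_s)_{s\in\R^k}$ be a measurable centered Gaussian field in $\R^d$ with $\mathrm{Cov}(X_s,X_{s'})=\rho(s-s')\,\mathrm{Id}$. Assume that $1-\rho(s)$ is bounded above and below by positive multiples of $\min(1,|s|^{2\beta})$, where $0<\beta\le1$. Let $Q=[0,T]^k$, $T\ge1$, and $\mu_T=T^{-k}\int_Q\delta_{X_s}ds$. Then, with constants independent of $T$,
$$
\E\big(\W_2^2(\mu_T,\mu)\big)\approx\tau_{d,k/\beta}(T^k)+\frac1{T^{2k}}\int_Q\!\int_Q\big[\rho(s-s')+\rho(s-s')^2\big]ds\,ds'.
$$
\end{corollary}

Take for instance the stationary fractional Ornstein-Uhlenbeck process with Hurst index $\beta\in(0,1)$ and unit variance. Its correlation is integrable if $\beta\le\frac12$, and is equivalent at infinity to a positive multiple of $s^{2\beta-2}$ if $\beta>\frac12$ \cite{CKM03}. The rate is thus $\tau_{d,1/\beta}(T)$ when $\beta\le\frac12$. When $\beta>\frac12$, it is $T^{2\beta-2}$ for $d\le\frac1{\beta(1-\beta)}$ and $T^{-2\beta/(d\beta-1)}$ for larger $d$.

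The constants in Theorem~\ref{thm.main} deteriorate with $d$. For random projections one also wants to know how large $d$ may be before $\mu_\sigma$ ceases to look Gaussian. Denote relative entropy by $\HH(\cdot\,|\,\cdot)$. For $\delta\ge0$ and $0<t<1$, set
\begin{equation}\label{eq.S}
S_\delta(t)=\sup_\pi\bigg\{\delta\int\log\frac1{1-t\rho}\,d\pi-\HH(\pi\,|\,\sigma\otimes\sigma)\bigg\},
\qquad \cE_\delta(\sigma)=\int_0^1S_\delta(t)\,dt,
\end{equation}
where $\pi$ runs over the couplings of $\sigma$ with itself. The function $\delta\mapsto\cE_\delta(\sigma)$ is convex and non-decreasing, and vanishes at $0$.

\begin{theorem}\label{thm.dim}
There is a numerical constant $c>0$ such that, for every $d\ge1$ and every probability measure $\sigma$ on the unit sphere,
$$
\cE_{cd}(\sigma)\,\le\,\E\big(\W_2^2(\mu_\sigma,\mu)\big)\,\le\,\cE_{4d}(\sigma).
$$
\end{theorem}

Given $\varepsilon>0$, let $\delta_\varepsilon$ be the largest $\delta$ with $\cE_\delta(\sigma)\le\varepsilon$. The cost is at most $\varepsilon$ for $d\le\delta_\varepsilon/4$ and exceeds $\varepsilon$ for $d>\delta_\varepsilon/c$. The critical dimension is thereby determined within a numerical factor, for each $\sigma$ and each accuracy.

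If the law of $\theta\cdot\theta'$ under $d\sigma(\theta')$ is the same for all $\theta$ in the support, then $S_\delta(t)=\log\iint(1-t\rho)^{-\delta}d\sigma d\sigma$ (see \eqref{eq.sinkhorn} below). For $n$ orthonormal vectors and $\delta\ge2$, it follows that $\cE_\delta(\sigma)$ is of order $\delta n^{-1/\delta}$. At fixed accuracy the critical dimension is then of order $\log n/\log\log n$. This is the order of the worst-case threshold found by Meckes \cite{Me12} for the bounded Lipschitz distance.

The two theorems are limited to the quadratic cost and to scalar cross-covariances. We do not know their analogues for $p\ne2$, beyond the case in Corollary~\ref{cor.samples}.

As in \cite{L17,LZ21}, the proofs start by regularizing $\mu_\sigma$ with the Mehler kernel. In \cite{LZ21} the cost is bounded by the time integral of the variance of the regularized density, after a localization and with a regularization time that depends on the position. For a correlated sample both choices would have to depend on the geometry of $\sigma$ near each point. We integrate the entropy instead of the variance, and the logarithm then makes these truncations by itself. The entropy of a smoothed projection was already used for upper bounds by Reeves \cite{R17}.

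The main difficulty is the lower bound. The usual arguments need moments of the regularized density of order higher than two, and for a general $\sigma$ these are sensitive to nearly dependent triples of vectors. We avoid them by using that the regularized density follows the Ornstein-Uhlenbeck flow both in the space variable and in the matrix $\Gamma$. Together the two flows give a differential inequality that bounds, by the entropy, a non-negative quantity which detects the balls of $\sigma$ (Proposition~\ref{prop.overlap}).

Section~\ref{sec.2} gathers the formulas on the Mehler kernel, and Section~\ref{sec.3} compares cost and entropy. The two halves of Theorem~\ref{thm.main} are proved in Sections~\ref{sec.4} and~\ref{sec.5}, Theorem~\ref{thm.dim} in Section~\ref{sec.6}, and the corollaries in Section~\ref{sec.7}.

\section{The Mehler kernel along a correlated sample}\label{sec.2}

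We first check that it is enough to prove both theorems when $\sigma$ has finite support. Let $\iota_k$ be measurable maps of the sphere into itself, with finite range, such that $\iota_k(\theta)\to\theta$ for all $\theta$. Let $\sigma_k$ be the image of $\sigma$ by $\iota_k$. Then
$$
\E\big(\W_2^2(\mu_{\sigma_k},\mu_\sigma)\big)\le d\int|\iota_k(\theta)-\theta|^2d\sigma(\theta)\to0,
$$
and the moments $m_j$ converge. For each $\theta$, the $\sigma_k$-mass of the ball with center $\iota_k(\theta)$ and radius $r$ tends to $w_\theta(r)$ for all but countably many $r$. The integral in Theorem~\ref{thm.main} then converges by dominated convergence.

For \eqref{eq.S}, a self-coupling of $\sigma$ is mapped to one of $\sigma_k$ with no larger entropy, and a self-coupling of $\sigma_k$ lifts to one of $\sigma$ with the same entropy. Since $\log(1-t\rho)$ is Lipschitz in $(\theta,\theta')$ for $t<1$, the quantity $S_\delta(t)$ converges. So does $\cE_\delta$, because $0\le S_\delta(t)\le\delta\log\frac1{1-t}$.

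From now on, until Section~\ref{sec.7}, $\sigma$ is finitely supported in $\R^N$ and $X_\theta=\Gamma\theta$. Note that $m_j=|\int\theta^{\otimes j}d\sigma|^2\ge0$, and that $m_j\le m_k$ if $k$ is even and $j\ge k$. Since $|\theta-\theta'|\le1$ is equivalent to $\rho\ge\frac12$,
\begin{equation}\label{eq.balls}
\int w_\theta(r)\,d\sigma(\theta)\le4m_2,\qquad 0<r\le1.
\end{equation}

We index the Mehler kernel by a correlation $u\in(-1,1)$:
$$
p_u(x,y)=\frac1{(1-u^2)^{d/2}}\exp\bigg(\frac{|y|^2}2-\frac{|y-ux|^2}{2(1-u^2)}\bigg)=\sum_{\alpha\in\mathbb N^d}u^{|\alpha|}h_\alpha(x)h_\alpha(y),
$$
where the $h_\alpha$ are the orthonormal Hermite polynomials (see \cite{BGL14}). It is symmetric, and $\int p_u(x,z)p_v(z,y)d\mu(z)=p_{uv}(x,y)$. On the diagonal, $p_u(y,y)=(1-u^2)^{-d/2}e^{u|y|^2/(1+u)}$. Hence
\begin{equation}\label{eq.diag}
p_u(y,y)\le(1-u)^{-d/2}\exp\Big(\frac{|y|^2}2-\frac{(1-u)|y|^2}4\Big),\qquad 0\le u<1.
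\end{equation}
With $D_j=\binom{j+d-1}{j}$, Gaussian integration also gives, for $|u|<1$,
\begin{equation}\label{eq.trace}
\begin{split}
\int p_u(y,y)\,d\mu(y)&=\frac1{(1-u)^d}=\sum_{j\ge0}D_ju^j,\\
\int|y|^2p_u(y,y)\,d\mu(y)&=\frac{d(1+u)}{(1-u)^{d+1}}=\sum_{j\ge0}(2j+d)D_ju^j.
\end{split}
\end{equation}

Let $Y$ have law $\mu$ and be independent of $\Gamma$. For $0<t<1$, we write $r=\sqrt{1-t}$ and
$$
Z_\theta=\frac{Y-\sqrt t\,\Gamma\theta}{r},\qquad
L_\theta=p_{\sqrt t}(\Gamma\theta,Y)=r^{-d}e^{(|Y|^2-|Z_\theta|^2)/2},\qquad
F=F_t(\Gamma,Y)=\int L_\theta\,d\sigma(\theta).
$$
Thus $F_t(\Gamma,\cdot)$ is the density with respect to $\mu$ of the regularization of $\mu_\sigma$. Since $\E(h_\alpha(\Gamma\theta)h_{\alpha'}(\Gamma\theta'))=\rho^{|\alpha|}\one_{\{\alpha=\alpha'\}}$,
\begin{equation}\label{eq.pair}
\E(L_\theta\,|\,Y)=1,\qquad\E(L_\theta L_{\theta'}\,|\,Y)=p_{t\rho}(Y,Y),\qquad\E(L_\theta L_{\theta'})=(1-t\rho)^{-d}.
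\end{equation}
Denote by $\PP^t_\theta$ the probability measure with density $L_\theta$, and by $\E^t_\theta$ its expectation. Under $\PP_\theta^t$, the matrix $\Gamma$ and the vector $Z_\theta$ are independent and standard Gaussian, and $Y$ still has law $\mu$. The entropy and the variance of $F$ are
$$
\cH(t)=\E(F\log F),\qquad\chi(t)=\E\big((F-1)^2\big)=\sum_{j\ge1}D_jm_jt^j.
$$
The function $\cH$ is non-decreasing, by the semigroup property and Jensen's inequality.

Two elementary estimates complete this section. The first is
\begin{equation}\label{eq.psi}
\Psi_d(r,w)\approx\int_{\{|y|\le1/r\}}\min\big(1,\,wr^{-d}e^{|y|^2/2}\big)\,d\mu(y).
\end{equation}
Indeed, let $a=wr^{-d}$. If $a\ge\frac12$, both sides are of order $1$. If $a<\frac12$ and $R^2=2\log\frac1a$, both are of order $a\min(1/r,R)^d$. By \eqref{eq.psi}, $\Psi_d(r,\cdot)$ is equivalent to a non-decreasing concave function. It is also clear from its definition that $\Psi_d$ changes by a bounded factor when $r$ or $w$ does.

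The second is a dyadic decomposition. If $\rho>\frac12$ and $2^{-j-1}<\max(r,|\theta-\theta'|)\le2^{-j}$, then $1-t\rho\ge\max(1-t,1-\rho)\ge4^{-j}/8$. Only indices $j\ge0$ with $4^{-j}\ge1-t$ occur here. Since $\log(1+\cdot)$ is subadditive, it follows that for every non-increasing $g\ge0$ and every $\theta$,
\begin{equation}\label{eq.dyadic}
\int_0^1\log\bigg(1+\int_{\{\rho>\frac12\}}g(1-t\rho)\,d\sigma(\theta')\bigg)dt
\le\sum_{j\ge0}4^{-j}\log\Big(1+w_\theta(2^{-j})\,g\big(4^{-j}/8\big)\Big).
\end{equation}

\section{Transportation and entropy bounds}\label{sec.3}

The following comparison takes the place of the negative Sobolev bounds of \cite{AST19,LZ21}. It combines two known tools: the evolution variational inequality, and F\"ollmer's coupling as used in \cite{Le13,EMZ20,Mi21}.

\begin{proposition}\label{prop.entropy}
In every dimension,
$$
\int_0^1\cH(t)\,dt\le\E\big(\W_2^2(\mu_\sigma,\mu)\big)\le4\int_0^1\cH(t)\,dt .
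$$
\end{proposition}

\begin{proof}
Fix $\Gamma$, let $\nu=\mu_\sigma$ and $d\nu_t=F_t(\Gamma,\cdot)d\mu$. Since $\cH(t)=\E(\HH(\nu_t|\mu))$, it suffices to compare $\W_2^2(\nu,\mu)$ with $\int_0^1\HH(\nu_t|\mu)dt$.

The Ornstein-Uhlenbeck flow $s\mapsto\nu_{e^{-2s}}$ is the gradient flow of $\HH(\cdot|\mu)$ started at $\nu$. It satisfies the evolution variational inequality \cite[Section 11.2]{AGS08}, which contains
$$
\frac12\,\frac{d}{ds}\W_2^2(\nu_{e^{-2s}},\mu)\le-\HH(\nu_{e^{-2s}}|\mu)\quad\text{for almost every } s>0.
$$
Integration gives $\W_2^2(\nu,\mu)\ge\int_0^1\HH(\nu_t|\mu)\frac{dt}t$, and the first inequality follows.

For the second, fix $\lambda<1$. The measure $\nu_\lambda$ has a smooth, positive and bounded density $f$ with respect to $\mu$. Give the path $(\omega_t)_{t\le1}$ the density $f(\omega_1)$ with respect to the Wiener measure. Then $\omega_t=B_t+\int_0^tv_sds$, where $B$ is a Brownian motion and the drift $v$ is a square integrable martingale \cite{Le13}. The vector $\omega_t/\sqrt t$ has law $\nu_{\lambda t}$, and the density of the path up to time $t$ is a function of $\omega_t$ alone. Girsanov's formula therefore gives $\HH(\nu_{\lambda t}|\mu)=\frac12\int_0^t\E|v_s|^2ds$. By the martingale property,
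$$
\W_2^2(\nu_\lambda,\mu)\le\E\bigg|\int_0^1v_sds\bigg|^2=2\int_0^1\!\int_0^t\E|v_s|^2ds\,dt
=4\int_0^1\HH(\nu_{\lambda t}|\mu)\,dt\le4\int_0^1\HH(\nu_t|\mu)\,dt .
$$
It remains to let $\lambda\to1$.
\end{proof}

We will also use the entropy inequality: for $G\ge0$,
\begin{equation}\label{eq.DV}
\E(G\xi)\le\E(G\log G)-\E(G)\log\E(G)+\E(G)\log\E(e^\xi).
\end{equation}

\section{Upper bound in fixed dimension}\label{sec.4}

We have $\cH(t)=\int\E_\theta^t(\log F)d\sigma(\theta)$. Jensen's inequality given $Y$, together with \eqref{eq.pair}, yields
$$
\cH(t)\le\iint\log\bigg(\int p_{t\rho}(y,y)\,d\sigma(\theta')\bigg)d\mu(y)\,d\sigma(\theta).
$$
Write the innermost integral as $A+B$, where $A$ is the contribution of $\{\rho\le\frac12\}$ and $B$ that of $\{\rho>\frac12\}$. The maximum of $\log(A+B)-A+1$ over $A\ge0$ is $B$ if $B\le1$, and $1+\log B$ otherwise. Hence
$$
\log(A+B)\le(A-1)+2\log(1+B).
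$$
By \eqref{eq.trace} and Taylor's formula on $[-1,\frac12]$,
$$
\iint(A-1)\,d\mu\,d\sigma=\iint\Big[(1-t\rho)^{-d}\one_{\{\rho\le\frac12\}}-1\Big]d\sigma\,d\sigma\le d\,t\,m_1+Cm_2 .
$$
To the term $B$, apply \eqref{eq.diag} and \eqref{eq.dyadic}. With $a_j=a_j(\theta)=2^{jd}w_\theta(2^{-j})$, we obtain
\begin{equation}\label{eq.upper1}
\int_0^1\cH(t)\,dt\lesssim m_1+m_2+\int\sum_{j\ge0}4^{-j}I_j\,d\sigma,\qquad
I_j=\int\log\Big(1+a_je^{\frac{|y|^2}2-\frac{4^{-j}|y|^2}{32}}\Big)d\mu(y).
\end{equation}

Fix $\theta$ and set $\psi_j=\Psi_d(2^{-j},w_\theta(2^{-j}))$. Suppose first that $a_j<\frac12$. The inequality $\log(1+x)\le x$ gives $I_j\lesssim2^{jd}a_j$. Using it only on the ball of radius $R=\sqrt{2\log(1/a_j)}$ gives instead
$$
I_j\lesssim a_jR^d+\int_{\{|y|>R\}}|y|^2d\mu\lesssim a_jR^d\lesssim1 .
$$
Therefore $I_j\lesssim\psi_j$ for these indices.

If some $a_j$ is at least $\frac12$, let $j_0$ be the first such index. Since $a_0\le1$ and $a_{j+1}\le2^da_j$, we have $a_j\le2^{d(j-j_0+1)}$ for $j\ge j_0$. As $I_j\le\log(1+a_j)+\frac d2$,
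$$
\sum_{j\ge j_0}4^{-j}I_j\lesssim4^{-j_0}\lesssim4^{-j_0}\psi_{j_0}.
$$
In all cases $\sum_j4^{-j}I_j\lesssim\sum_j4^{-j}\psi_j$.

For $j\ge1$ and $2^{-j}\le r\le2^{1-j}$, we have $\psi_j\lesssim\Psi_d(r,w_\theta(r))$. For $j=0$, $\int\psi_0\,d\sigma\le4m_2$ by \eqref{eq.balls}. The upper bound in Theorem~\ref{thm.main} now follows from \eqref{eq.upper1} and Proposition~\ref{prop.entropy}.

\section{Lower bound in fixed dimension}\label{sec.5}

Introduce the $N\times N$ matrices
$$
U=\int\theta\otimes\theta\,L_\theta\,d\sigma(\theta),\qquad M=\frac UF .
$$
The matrix $M$ is positive semi-definite with trace $1$, so its Hilbert-Schmidt norm satisfies $\|M\|\le1$. The proof is organized around
$$
q(t)=\E\big(F\|M\|^2\big)=\E\bigg(\frac1F\iint\rho^2L_\theta L_{\theta'}\,d\sigma(\theta)\,d\sigma(\theta')\bigg)\in[0,1].
$$
In Bayesian terms, $L_\theta\,d\sigma/F$ is the posterior law of $\theta$ given $(\Gamma,Y)$, and $q$ is the mean square overlap of two draws from it. Its integrand is non-negative, so distant pairs may simply be discarded. We show that $q+\cH$ dominates the masses of balls, and then that $\cH$ dominates $q$ on average in time.

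\begin{lemma}\label{lem.balls}
There is a numerical constant $C$ such that, for all $d\ge1$ and $t=1-r^2\in(0,1)$,
$$
\iint\log\Big(1+e^{-2d}\,\frac{w_\theta(r)}{r^d}\,e^{\frac{|y|^2}2-\frac94r^2|y|^2}\Big)d\mu(y)\,d\sigma(\theta)\le C\big[q(t)+\cH(t)\big].
$$
\end{lemma}

\begin{proof}
Fix $\theta$ in the support of $\sigma$, and let $F^\theta=\int_{\{|\theta'-\theta|\le r\}}L_{\theta'}d\sigma(\theta')$. Under $\PP^t_\theta$ and given $Y$, the vector $\Gamma\theta'$ is Gaussian with mean $\sqrt t\rho Y$ and covariance $(1-t\rho^2)\mathrm{Id}$. If $|\theta'-\theta|\le r$, then $1-t\rho\le\frac32r^2$ and $1-t\rho^2\le2r^2$, so that
$$
\E^t_\theta\big(|Z_{\theta'}|^2\,\big|\,Y\big)\le\tfrac94r^2|Y|^2+2d .
$$
By Markov's inequality, the $\sigma$-average of $|Z_{\theta'}|^2$ over the ball is at most twice this bound with conditional probability at least $\frac12$. On that event, Jensen's inequality gives
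$$
F^\theta\ge w_\theta(r)\,r^{-d}\exp\Big(\frac{|Y|^2}2-\frac94r^2|Y|^2-2d\Big).
$$
The left-hand side of the lemma is thus at most $2\int\E_\theta^t(\log(1+F^\theta))d\sigma(\theta)$.

Since $F^\theta\le F$,
$$
\log(1+F^\theta)\le\frac{2F^\theta}F+\log(1+F)\one_{\{F>2\}}.
$$
As $\rho\ge\frac12$ on the ball, $\int\E_\theta^t(F^\theta/F)d\sigma(\theta)\le4q(t)$. The last term contributes
$$
\E\big(F\log(1+F)\one_{\{F>2\}}\big)\le C\,\E(F\log F-F+1)=C\cH(t).\qedhere
$$
\end{proof}

The next lemma will control the region where $|Y|$ is of order $1/r$ or larger. Its proof tests $F$ against its own low-degree part and uses hypercontractivity, a device familiar in hypothesis testing (see \cite{KWB19}).

\begin{lemma}\label{lem.low}
For $\frac12\le t<1$,
$$
\min\Big(\chi(t),\,e^{-\frac1{64(1-t)}}\Big)\lesssim\cH(t).
$$
In particular $m_1+m_2\lesssim\min(1,\chi(\frac12))\lesssim\cH(\frac12)$.
\end{lemma}

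\begin{proof}
Let $k=2\lceil10^{-3}/(1-t)\rceil$ and
$$
g=\sum_{1\le|\alpha|\le k}t^{|\alpha|/2}\,h_\alpha(Y)\int h_\alpha(\Gamma\theta)\,d\sigma(\theta),\qquad
V=\E(g^2)=\E\big((F-1)g\big)=\sum_{j=1}^kD_jm_jt^j .
$$
We have $t^k\ge\frac1{16}$ and $D_j\gtrsim j^{d-1}$. Keeping only the even $j$, for which $m_j\ge m_k$, we get $V\gtrsim k^dm_k$. On the other hand, $\chi(t)-V\le m_k(1-t)^{-d}\lesssim k^dm_k$. Hence $V\approx\chi(t)$.

As $g$ is a polynomial of degree at most $2k$ in $(\Gamma,Y)$, hypercontractivity gives $\|g\|_4^2\le9^kV$. Use the Cauchy-Schwarz inequality twice, with $\E((\sqrt F-1)^2)\le\cH(t)$ and $(\sqrt F+1)^2\le4+2(F-1)$:
$$
V^2\le\cH(t)\,\E\big((\sqrt F+1)^2g^2\big)\le\cH(t)\,V\Big(4+2\cdot9^k\sqrt{\chi(t)}\Big).
$$
It follows that
$$
\cH(t)\gtrsim\frac{\chi(t)}{1+9^k\sqrt{\chi(t)}}\ge\frac12\min\big(\chi(t),81^{-k}\big).
$$
Finally, $81^{-k}\ge81^{-2}e^{-1/(64(1-t))}$ by the choice of $k$.
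\end{proof}

The central step is the following.

\begin{proposition}\label{prop.overlap}
There is $C=C(d)$ such that
\begin{equation}\label{eq.ode}
(1-t)\,q'(t)\le\frac12\,q(t)+C\,\cH\Big(\frac{1+t}2\Big),\qquad\frac12\le t<1.
\end{equation}
Consequently $\int_{1/2}^1q(t)\,dt\lesssim\int_0^1\cH(t)\,dt$.
\end{proposition}

\begin{proof}
\textbf{The derivative of $q$.} Put $s=(1-t)/t$ and $z=y/\sqrt t$. Then $p_{\sqrt t}(\Gamma\theta,y)d\mu(y)=\ell_\theta(z)dz$, where $\ell_\theta(z)=(2\pi s)^{-d/2}e^{-|z-\Gamma\theta|^2/(2s)}$. By homogeneity,
$$
q(t)=\E\int_{\R^d}\frac{\|\int\theta\otimes\theta\,\ell_\theta(z)\,d\sigma(\theta)\|^2}{\int\ell_\theta(z)\,d\sigma(\theta)}\,dz .
$$
In these variables $Z_\theta=(z-\Gamma\theta)/\sqrt s$ and $2s\,\partial_s\ell_\theta=(|Z_\theta|^2-d)\ell_\theta$. Since $s\,\partial_s=-t(1-t)\partial_t$,
\begin{equation}\label{eq.derivative}
2t(1-t)\,q'(t)=\E\int\big(\|M\|^2-2\,\theta\cdot M\theta\big)\big(|Z_\theta|^2-d\big)L_\theta\,d\sigma(\theta).
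\end{equation}
Differentiation under the integral is allowed because the first factor is bounded by $2$.

\medskip\noindent\textbf{The two flows.} Let $t'=\frac{1+t}2$ and $\lambda=t/t'$, so that $\frac{1-\lambda}\lambda=\frac{r^2}{2t}$. Let $(\Gamma',Y')$ be an independent copy of $(\Gamma,Y)$, and let $\E'$ denote integration with respect to it. Set
$$
G_1=F_{t'}\big(\sqrt\lambda\,\Gamma+\sqrt{1-\lambda}\,\Gamma',\,Y\big),\qquad
G_2=F_{t'}\big(\Gamma,\,\sqrt\lambda\,Y+\sqrt{1-\lambda}\,Y'\big).
$$
Both have the law of $F_{t'}(\Gamma,Y)$. The semigroup property, used in either variable of the Mehler kernel, shows that $\E'(G_1)=\E'(G_2)=F$.

For the derivatives in the entries of $\Gamma$, we have
$$
\sum_{i=1}^d\frac{\partial^2L_\theta}{\partial\Gamma_{ia}\partial\Gamma_{ib}}=\frac t{r^2}\,\theta_a\theta_b\big(|Z_\theta|^2-d\big)L_\theta .
$$
Gaussian integration by parts in $\Gamma'$ gives
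$$
\E'\big(G_1(\Gamma'_{ia}\Gamma'_{ib}-\one_{\{a=b\}})\big)=\frac{r^2}{2t}\,\frac{\partial^2F}{\partial\Gamma_{ia}\partial\Gamma_{ib}} .
$$
Multiply by $M_{ab}$, which does not depend on $\Gamma'$, and sum over $i,a,b$. This yields
\begin{equation}\label{eq.flow1}
-2\int\theta\cdot M\theta\,\big(|Z_\theta|^2-d\big)L_\theta\,d\sigma=\E'(G_1\xi_1),\qquad
\xi_1=-4\big[\mathrm{Tr}(\Gamma'M\Gamma'^{\top})-d\big].
\end{equation}

For the derivatives in $Y$, we have $\nabla L_\theta=(Y-Z_\theta/r)L_\theta$, from which
$$
\big(|Z_\theta|^2-d\big)L_\theta=r^2\big[\Delta L_\theta-2Y\cdot\nabla L_\theta+(|Y|^2-d)L_\theta\big].
$$
Integration by parts in $Y'$ gives $\E'(G_2Y')=\frac r{\sqrt{2t}}\nabla F$ and $\E'(G_2(|Y'|^2-d))=\frac{r^2}{2t}\Delta F$. Hence
\begin{equation}\label{eq.flow2}
\|M\|^2\int\big(|Z_\theta|^2-d\big)L_\theta\,d\sigma=\E'(G_2\xi_2)+r^2\big(|Y|^2-d\big)F\|M\|^2,
\end{equation}
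where
$$
\xi_2=\|M\|^2\big[2t\big(|Y'|^2-d\big)-2\sqrt{2t}\;r\,Y\cdot Y'\big].
$$

For a standard normal variable $\zeta$, one has $\log\E(e^{a(\zeta^2-1)+b\zeta})\le2a^2+b^2$ whenever $|a|\le\frac14$. Take $\eta=\frac1{160d}$. Diagonalizing $M$ and using $\|M\|\le1$, we get
$$
\log\E'(e^{\eta\xi_1})\le32d\eta^2\|M\|^2,\qquad
\log\E'(e^{\eta\xi_2})\le8\eta^2\big(d+r^2|Y|^2\big)\|M\|^2 .
$$
Apply \eqref{eq.DV} under $\E'$ to $G_i$ and $\eta\xi_i$, and take expectations. For each $i$, the entropy term is $\cH(t')-\cH(t)\le\cH(t')$. By \eqref{eq.derivative}, \eqref{eq.flow1} and \eqref{eq.flow2},
$$
2t(1-t)\,q'(t)\le320d\,\cH(t')+\tfrac14\,q(t)+2\,\E\big(r^2|Y|^2F\|M\|^2\big).
$$
The event $\{r^2|Y|^2\le\frac18\}$ contributes at most $\frac14q(t)$ to the last term. Since $2t\ge1$,
\begin{equation}\label{eq.almost}
(1-t)\,q'(t)\le320d\,\cH(t')+\tfrac12\,q(t)+2J,\qquad
J=\E\big(r^2|Y|^2F\|M\|^2\one_{\{r^2|Y|^2>\frac18\}}\big).
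\end{equation}

\medskip\noindent\textbf{Study of $J$.} We bound $J$ in two ways. First, $\E(F\,|\,Y)=1$ and $\|M\|\le1$, so that
$$
J\le\E\big(|Y|^2\one_{\{|Y|^2>1/(8r^2)\}}\big)\lesssim e^{-\frac1{32r^2}}=e^{-\frac1{64(1-t')}}.
$$
Second, distinguishing between $F\ge\frac12$ and $F<\frac12$,
\begin{equation}\label{eq.crude}
F\|M\|^2\le2\|U\|^2+2(F-1)^2 .
\end{equation}
By \eqref{eq.pair} and \eqref{eq.trace}, it follows that
$$
J\le2r^2\sum_{j\ge0}(2j+d)D_jm_{j+2}\,t^j+2r^2\sum_{j\ge1}(2j+d)D_jm_j\,t^j\lesssim\sum_{j\ge1}jr^2D_jm_j\,t^j ,
$$
where we used $D_j\le D_{j+2}$ and $t\ge\frac12$. Since $t/t'\le e^{-r^2/2}$, we have $jr^2t^j\le t'^j$, and so $J\lesssim\chi(t')$. By Lemma~\ref{lem.low}, the two bounds together give $J\lesssim\cH(t')$. With \eqref{eq.almost}, this proves \eqref{eq.ode}.

\medskip\noindent\textbf{Integration in time.} For $\frac12<b<1$, integration by parts gives
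$$
\int_{1/2}^b(1-t)\,q'(t)\,dt\ge\int_{1/2}^bq(t)\,dt-\tfrac12\,q(\tfrac12).
$$
Thus \eqref{eq.ode} implies $\int_{1/2}^1q\,dt\lesssim q(\frac12)+\int_0^1\cH\,dt$. At $t=\frac12$, $\E\|U\|^2=\sum_{j\ge0}D_jm_{j+2}t^j\le4\chi(\frac12)$. By \eqref{eq.crude} and Lemma~\ref{lem.low},
$$
q(\tfrac12)\lesssim\min\big(1,\chi(\tfrac12)\big)\lesssim\cH(\tfrac12)\le2\int_0^1\cH(t)\,dt .\qedhere
$$
\end{proof}

We can now finish the proof of Theorem~\ref{thm.main}. Restrict the integral in Lemma~\ref{lem.balls} to $|y|\le1/r$ and use \eqref{eq.psi}. This gives
$$
\int\Psi_d\big(r,w_\theta(r)\big)d\sigma(\theta)\lesssim q(1-r^2)+\cH(1-r^2).
$$
We integrate this bound against $r\,dr$ for $r^2\le\frac12$ and apply Proposition~\ref{prop.overlap}. For $r^2>\frac12$, the left-hand side is $\lesssim m_2$ by \eqref{eq.balls}. Since $m_1+m_2\lesssim\cH(\frac12)$ by Lemma~\ref{lem.low},
$$
m_1+m_2+\int\!\!\int_0^1\Psi_d\big(r,w_\theta(r)\big)\,r\,dr\,d\sigma(\theta)\lesssim\int_0^1\cH(t)\,dt .
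$$
Proposition~\ref{prop.entropy} concludes the proof.

\section{The case of growing dimension}\label{sec.6}

This section proves Theorem~\ref{thm.dim}, and all constants in it are numerical. We write $\cH_d$ and $q_d$ when the dimension has to be displayed.

We first recall the solution of the variational problem \eqref{eq.S}, which is the matrix scaling of Sinkhorn \cite{Si64}. Let $K=(1-t\rho)^{-\delta}$. The functional $\frac12\iint\phi(\theta)K\phi(\theta')d\sigma d\sigma-\int\log\phi\,d\sigma$ attains its minimum over the positive functions $\phi$ on the support of $\sigma$, and a minimizer satisfies
$$
\phi(\theta)\int K\phi(\theta')\,d\sigma(\theta')=1 .
$$
Thus $d\pi_*=\phi(\theta)K\phi(\theta')\,d\sigma d\sigma$ is a coupling of $\sigma$ with itself. For any coupling $\pi$, the expression in \eqref{eq.S} equals $-2\int\log\phi\,d\sigma-\HH(\pi|\pi_*)$. The supremum is therefore attained at $\pi_*$, and
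\begin{equation}\label{eq.sinkhorn}
S_\delta(t)=-2\int\log\phi\,d\sigma .
\end{equation}
Since $K$ is a power series in $\rho$ with non-negative coefficients, $\int\rho^jd\pi_*\ge0$ for every $j$.

The lower bound in the next proposition smooths a test function and applies reverse hypercontractivity. This idea comes from the converse theorems of Liu, van Handel and Verd\'u \cite{LHV19}. Related two-sided bounds, for entropic transport from a Gaussian measure, are given in \cite{Li26}. We use Borell's inequality \cite{B82} in the following form. If $(V_i,\widetilde V_i)$ are finitely many independent Gaussian pairs with squared correlations at most $\frac12$, then for every positive $G$,
\begin{equation}\label{eq.borell}
\E\Big(\log\E\big(G(\widetilde V)^2\,\big|\,V\big)\Big)\ge2\log\E\big(G(\widetilde V)\big).
\end{equation}
This is reverse hypercontractivity between the exponents $\frac12$ and $0$.

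\begin{proposition}\label{prop.sinkhorn}
For all $d\ge1$ and $0<t<1$, we have $S_d(t/9)\le\cH_d(t)\le S_d(t)$.
\end{proposition}

\begin{proof}
Let $\phi$ be the scaling function for $\delta=d$ at time $t$, and let $G=\int\phi(\theta)L_\theta\,d\sigma(\theta)$. By \eqref{eq.pair},
\begin{equation}\label{eq.G}
\E(G^2)=1,\qquad\E_\theta^t(G)=1/\phi(\theta).
\end{equation}
Jensen's inequality gives $\E(F\log(G^2/F))\le\log\E(G^2)=0$. Applied to the probability measure $L_\theta\,d\sigma/F$, it also gives $\E(F\log(G/F))\ge\int\log\phi\,d\sigma$. Hence
$$
\cH_d(t)=\E\big(F\log(G^2/F)\big)-2\,\E\big(F\log(G/F)\big)\le S_d(t).
$$

For the other inequality, define $\phi$ and $G$ at time $t/9$ instead. Let $V=(\Gamma,Y)$ and $\widetilde V=\sqrt{1/3}\,V+\sqrt{2/3}\,V'$, where $V'$ is an independent standard Gaussian vector. Set $\widetilde G=\E'(G(\widetilde V)^2)$, a function of $V$. Then $\E(\widetilde G)=1$, so \eqref{eq.DV} gives
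$$
\cH_d(t)\ge\E\big(F_t\log\widetilde G\big)=\int\E_\theta^t\big(\log\widetilde G\big)\,d\sigma(\theta).
$$
Under $\PP_\theta^t$, the vector $V$ is centered Gaussian with covariance $\mathrm{Id}+\sqrt t\,A_\theta$, where $A_\theta$ does not depend on $t$ and has its eigenvalues in $\{-1,0,1\}$. The covariance of $\widetilde V$ is then $\mathrm{Id}+\frac13\sqrt t\,A_\theta$, so $\widetilde V$ has the law of $V$ under $\PP_\theta^{t/9}$. In an eigenbasis of $A_\theta$, the pairs $(V_i,\widetilde V_i)$ are independent. If $V_i$ has variance $v$, then $v\le2$ and the squared correlation of the pair is $\frac v{v+2}\le\frac12$. By \eqref{eq.borell} and \eqref{eq.G},
$$
\E_\theta^t\big(\log\widetilde G\big)\ge2\log\E_\theta^{t/9}(G)=-2\log\phi(\theta).
$$
Integration in $\theta$ and \eqref{eq.sinkhorn} finish the proof.
\end{proof}

By Propositions~\ref{prop.entropy} and~\ref{prop.sinkhorn}, the cost is at most $4\cE_d(\sigma)$. By convexity $4\cE_d(\sigma)\le\cE_{4d}(\sigma)$, which gives the upper bound in Theorem~\ref{thm.dim}.

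For the lower bound, the time $t/9$ in Proposition~\ref{prop.sinkhorn} does not see the small balls of $\sigma$. We recover them from Lemma~\ref{lem.balls}, at the price of one dimension. Let $d'=\max(1,d-1)$. We claim that
\begin{equation}\label{eq.row}
\int_{1/2}^1\big[q_{d'}(t)+\cH_{d'}(t)\big]dt\le C\int_0^1\cH_d(t)\,dt .
\end{equation}
For $d=1$ this follows from Proposition~\ref{prop.overlap}. For $d\ge2$, we separate the last row of $(\Gamma,Y)$, as is done for random linear estimation in \cite{RP19}. Write $L_\theta=L'_\theta L''_\theta$, where $L'_\theta$ involves the first $d-1$ rows and $L''_\theta$ the last one. Let $F'=\int L'_\theta\,d\sigma$ and $d\sigma'=L'_\theta\,d\sigma/F'$. Then $F=F'\int L''_\theta\,d\sigma'$, and hence
$$
\cH_d(t)=\cH_{d-1}(t)+\E\big(F'\,\cH_1(t;\sigma')\big),
$$
where $\cH_1(t;\sigma')$ is the one-dimensional entropy built on $\sigma'$. By Lemma~\ref{lem.low} in dimension one, $\cH_1(t;\sigma')\ge m_2(\sigma')/C$ for $t\ge\frac12$. Since $\E(F'm_2(\sigma'))=q_{d-1}(t)$, the claim \eqref{eq.row} follows.

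Let $b=e^{-4}/32$. There is a numerical $C_0$ such that
$$
\log\frac1{1-u}\le u+C_0u^2+\log_+\frac b{1-u},\qquad-1<u<1 .
$$
Let $\pi_*$ be optimal for $S_{c_0d}(t)$, with $c_0>0$ to be chosen. All the moments of $\rho$ under $\pi_*$ are non-negative. Expanding the logarithm in series, we therefore have
$$
\int\big(t\rho+C_0t^2\rho^2\big)d\pi_*\le C_1\int\log\frac1{1-t\rho/9}\,d\pi_*
$$
with a numerical $C_1$. Choose $c_0=\min(\frac18,\frac1{2C_1})$, and split the entropy of $\pi_*$ into two halves. This gives
$$
2S_{c_0d}(t)\le S_d(t/9)+\bigg[\frac d4\int\log_+\frac b{1-t\rho}\,d\pi_*-\HH(\pi_*\,|\,\sigma\otimes\sigma)\bigg].
$$
By \eqref{eq.DV}, applied given $\theta$, the bracket is at most
$$
\int\log\bigg(1+\int g(1-t\rho)\,d\sigma(\theta')\bigg)d\sigma(\theta),\qquad g(s)=(b/s)^{d/4}\one_{\{s<b\}}.
$$
The function $g$ is non-increasing, and $g(1-t\rho)$ vanishes unless $\rho>\frac12$. Integrating in $t$, Proposition~\ref{prop.sinkhorn} and \eqref{eq.dyadic} yield
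\begin{equation}\label{eq.last}
2\,\cE_{c_0d}(\sigma)\le\int_0^1\cH_d(t)\,dt+\sum_{j:\,4^{-j}<8b}4^{-j}\int\log\Big(1+w_\theta(2^{-j})\,(8b\,4^j)^{d/4}\Big)d\sigma(\theta).
\end{equation}

Take $j$ in this sum and $r^2=1-t\in[4^{-j},4^{1-j}]$. Then $r^2<e^{-4}<\frac29$. Since $d'\ge\frac d2$,
$$
w_\theta(2^{-j})\,(8b\,4^j)^{d/4}\le w_\theta(r)\,(32b/r^2)^{d'/2}=e^{-2d'}w_\theta(r)\,r^{-d'} .
$$
Apply Lemma~\ref{lem.balls} in dimension $d'$, noting that its exponential factor in $y$ is at least $1$ when $r^2\le\frac29$. It bounds the $j$-th integral in \eqref{eq.last} by $C[q_{d'}(t)+\cH_{d'}(t)]$, for every $t$ in an interval of length $3\cdot4^{-j}$. These intervals do not overlap and lie in $[\frac12,1)$. By \eqref{eq.row} and Proposition~\ref{prop.entropy}, we conclude that
$$
\cE_{c_0d}(\sigma)\le C_2\,\E\big(\W_2^2(\mu_\sigma,\mu)\big)
$$
for a numerical $C_2\ge1$. By convexity, $\cE_{cd}\le\cE_{c_0d}/C_2$ for $c=c_0/C_2$. Theorem~\ref{thm.dim} is proved.

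\section{Samples and stationary fields}\label{sec.7}

\textbf{Proof of \eqref{eq.tau}.} We may assume that $n$ is large. Put $\ell=\log n$. For $r\ge\ell^{-1/2}$, $\Psi_d(r,r^\kappa/n)$ is of order $r^{\kappa-2d}/n$. This range contributes $\frac1n\int_{\ell^{-1/2}}^1r^{\kappa-2d+1}dr$, which is of order $\frac1n$, $\frac1n\log\ell$ or $\frac1n\ell^{d-1-\kappa/2}$ according as $\kappa$ is larger than, equal to or smaller than $2d-2$.

For $r\le\ell^{-1/2}$,
$$
\Psi_d(r,r^\kappa/n)\approx\min\Big(1,\ \frac{r^{\kappa-d}}n\big[\log(2+nr^{d-\kappa})\big]^{d/2}\Big).
$$
If $\kappa>d-2$, this range contributes at most a multiple of $\frac1n\ell^{d-1-\kappa/2}$. If $\kappa\le d-2$, the substitution $r=n^{-1/(d-\kappa)}v$ shows that it contributes an amount of order
$$
n^{-2/(d-\kappa)}\int_0^{v_n}\min\Big(1,\ v^{\kappa-d}\big[\log(2+v^{d-\kappa})\big]^{d/2}\Big)v\,dv,\qquad\log v_n\approx\ell .
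$$
The last integral is of order $1$ if $\kappa<d-2$, and of order $\ell^{1+d/2}$ if $\kappa=d-2$. Adding the two ranges gives \eqref{eq.tau}.

\medskip\noindent\textbf{Proof of Corollary~\ref{cor.samples}.} The lower bound follows from Theorem~\ref{thm.main} and $w_{\theta_i}(r)\ge\frac1n$. For the upper bound, \eqref{eq.psi}, Jensen's inequality and \eqref{eq.balls} give $\int\Psi_d(r,w_\theta(r))d\sigma\lesssim\Psi_d(r,m_2)$. Moreover $m_2\lesssim\tau_{d,0}(1/m_2)$.

If $\rho_{ik}\le1-\varepsilon$ for $i\ne k$, then $w_{\theta_i}(r)=\frac1n$ for $r^2<2\varepsilon$. For the other $r\le1$, $\int\Psi_d(r,w_\theta(r))d\sigma\le4(2\varepsilon)^{-d}m_2$ by \eqref{eq.balls}. The lower bound is therefore the exact order.

For the last assertion, by Jensen's inequality it is enough to bound $\E(\W_1(\mu_n,\mu))$ from below. Since $\mu$ has a bounded density, $\W_1(\nu,\mu)\gtrsim n^{-1/d}$ for every $\nu$ carried by $n$ points. Next, for $a>0$, let
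$$
\xi_a=\int\big(e^{iax_1+a^2/2}-1\big)d\mu_n(x),\qquad\text{so that}\qquad\E|\xi_a|^2=\sum_{j\ge1}\frac{a^{2j}m_j}{j!} .
$$
For fixed $a$ this sum is of order $m_1+m_2$. The Ornstein-Uhlenbeck operator in $\Gamma$ with correlation $1/\sqrt3$ maps $\xi_{\sqrt3}$ to $\xi_1$. By hypercontractivity, $\|\xi_1\|_4\le\|\xi_{\sqrt3}\|_2\lesssim\|\xi_1\|_2$, and H\"older's inequality gives $\E|\xi_1|\gtrsim\sqrt{m_1+m_2}$. Since $|\xi_1|\le\sqrt e\,\W_1(\mu_n,\mu)$, the proof is complete.

\medskip\noindent\textbf{Proof of Corollary~\ref{cor.fields}.} Write $\rho(s-s')=\theta_s\cdot\theta_{s'}$, and let $\sigma$ be the image of the uniform measure on $Q$ by the continuous map $s\mapsto\theta_s$. By hypothesis, $|\theta_s-\theta_{s'}|$ is of order $\min(1,|s-s'|^\beta)$. Hence there is $r_0\in(0,1)$, independent of $T$, such that $w_{\theta_s}(r)$ is of order $r^{k/\beta}/T^k$ for all $s\in Q$ and $r\le r_0$. In particular $T^{-k}\lesssim m_2$ by \eqref{eq.balls}. The range $r_0\le r\le1$ then contributes at most a multiple of $m_2$, both to the integral in Theorem~\ref{thm.main} and to $\tau_{d,k/\beta}(T^k)$. The cost is therefore of order $\tau_{d,k/\beta}(T^k)+m_1+m_2$, which is the assertion.

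\end{document}
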